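\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{myclaim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}

\title{On Recognizing When a Cardinality-Constrained Perfect Matching Linear Program Is Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cardinality constraint on a subset of edges may or may not create fractional extreme points in a matching problem. We show that the two cases can be told apart efficiently for the degree formulation of perfect matching. Given any graph and any integer vector $r$, a randomized polynomial-time algorithm decides whether $\{x\ge 0 \mid x(\delta(v))=1\ \forall v,\ r^{\top}x\le k\}$ is integral for every integer $k$, and finds a fractional extreme point if it is not. For bipartite graphs, this identifies all side constraints that preserve the integrality of the perfect matching polytope. For $r=0$, it gives a randomized solution to the open problem of recognizing Birkhoff--von Neumann graphs and solid bricks.
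\end{abstract}

\section{Introduction and Main Result}

\subsection{Perfect Matching with a Cardinality Constraint}

Let $G=(V,E)$ be a graph, $r\in\zz^E$ and $k\in\zz$. Consider the polytopes
\begin{align*}
Q(G)&=\{x\in\rr^E_+\mid x(\delta(v))=1\ \ \forall v\in V\},\\
Q^k(G,r)&=\{x\in Q(G)\mid r^{\top}x\le k\}.
\end{align*}
The integer points of $Q(G)$ are the perfect matchings of $G$. If $r$ is the incidence vector of $R\subseteq E$, then the side constraint is a \emph{cardinality constraint} on $R$. We call the pair $(G,r)$ \emph{integral} if $Q^k(G,r)$ has no fractional extreme point for any $k\in\zz$. For such a pair, the constrained minimum weight perfect matching problem is a linear program with $|V|+1$ rows, whatever the weights and the bound.

Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz~\cite{DDK} proved that bounding the number of rejected markets preserves the integrality of the integer hull of the transportation problem with market choice (TPMC) when all demands are at most two. They also showed that this is not a general feature of matching problems, by giving a six-vertex bipartite graph and a cardinality constraint on two edges that form a non-integral pair. This raises the question studied here: which pairs $(G,r)$ are integral, and can they be recognized efficiently?

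\subsection{Known Results on Recognizing Integrality}

Testing integrality is hard for very similar systems. Ding, Feng and Zang~\cite{DFZ} proved that it is coNP-complete for $\{x\ge0\mid x(\delta(v))\ge1\ \forall v\}$, with no side constraint. Total unimodularity can be tested in polynomial time~\cite{Seymour}, but it is only a sufficient condition, even for bipartite graphs.

\begin{example}
Let $G$ be $K_{3,3}$ with an edge $ab$ removed, and let $R$ consist of two opposite edges of the $4$-cycle $G-a-b$. Every perfect matching has exactly one edge on this cycle, so it has at most one edge in $R$, and the pair is integral. However, the columns of the cycle, the rows of three of its vertices and the row of $R$ form a submatrix with determinant $\pm2$.
\end{example}

Two special cases of our question have been studied separately.
\begin{enumerate}
\item \emph{No side constraint.} Graphs for which $Q(G)$ is nonempty and integral are called \emph{Birkhoff--von Neumann} (BvN) graphs. They include all bipartite graphs with a perfect matching. Balas~\cite{Balas} characterized them by a forbidden pair of odd cycles, and de Carvalho, Lucchesi and Murty~\cite{CLM04} showed that a brick is BvN if and only if it is solid. They have been classified among planar graphs~\cite{CLM06} and among graphs whose perfect matchings are pairwise adjacent~\cite{CKWL}. Their recognition in general has remained open; see~\cite{Silina} for a recent statement.
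\item \emph{Bipartite graphs with $|R|=2$.} Here the question reduces to the two disjoint alternating paths problem. Giannopoulou and Wiederrecht~\cite{GW} solve this problem in polynomial time using the structure theory of Pfaffian braces.
\end{enumerate}

\subsection{Recognizing Integral Pairs: Main Result}

\begin{theorem}\label{main}
There is a randomized polynomial-time algorithm that takes a graph $G$ and a vector $r\in\zz^E$, encoded in binary, and behaves as follows. If $(G,r)$ is integral, it always says so. Otherwise, with probability at least $1/2$, it returns an integer $k$ and a fractional extreme point of $Q^k(G,r)$.
\end{theorem}

Theorem~\ref{main} has two immediate consequences.
\begin{enumerate}
\item For a bipartite graph, $Q(G)$ is the perfect matching polytope. So one can decide in randomized polynomial time whether a cardinality constraint on an arbitrary set of edges preserves the integrality of this polytope for all right-hand sides.
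\item Taking $r=0$, BvN graphs, and hence solid bricks, can be recognized in randomized polynomial time.
\end{enumerate}

The algorithm rests on a structural result. We identify edge sets with their incidence vectors and write $r(M)=r^{\top}M$. An even cycle $C$ is \emph{conformal} if $G-V(C)$ has a perfect matching. Its \emph{jump} is $|r(N)-r(N')|$, where $N$ and $N'$ are the two perfect matchings of $C$.

\begin{theorem}\label{structure}
Given a BvN graph $G$, one can construct in deterministic polynomial time a list $\mathcal L$ of at most $|E|$ conformal cycles with the following property. For every $r\in\zz^E$, the pair $(G,r)$ is integral if and only if
\begin{enumerate}
\item every cycle in $\mathcal L$ has jump at most $1$, and
\item no conformal cycle of $G$ has jump exactly $2$.
\end{enumerate}
\end{theorem}

Integrality requires all jumps to be at most $1$ (Proposition~\ref{basic}). The largest jump cannot simply be computed, since this is a longest cycle problem. Theorem~\ref{structure} shows that, once $\mathcal L$ has been checked, it is enough to know the jumps modulo $4$, and these can be examined algebraically. We prove Theorem~\ref{structure} in Section~\ref{sec:structure} and Theorem~\ref{main} in Section~\ref{sec:main}.

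Our results concern the degree formulation and all right-hand sides at once. They do not treat a single prescribed $k$, or the perfect matching polytope of a graph that needs odd-set inequalities. Nor do they settle the complexity of cardinality-constrained perfect matching on non-integral pairs. For TPMC with arbitrary demands, the corresponding recognition problem is coNP-hard (Appendix~A).

\section{Proof of Theorem \ref{structure}}\label{sec:structure}

In this section graphs may have parallel edges, and hence cycles of length two, but no loops. A \emph{$2$-matching} is a vector $H\in\zz_+^E$ with $H(\delta(v))=2$ for all $v$. Its edges of value one form vertex-disjoint cycles, which we call the cycles of $H$. We use two standard facts; see~\cite{Schrijver}.
\begin{enumerate}
\item[(F1)] The extreme points of $Q(G)$ are the vectors $H/2$, where $H$ is a $2$-matching with no even cycle.
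\item[(F2)] Two perfect matchings are \emph{adjacent} on the perfect matching polytope if and only if their symmetric difference is a single cycle.
\end{enumerate}

The next proposition is known. Part (a) is the criterion of Balas~\cite{Balas}, and part (b) is the edge argument used in~\cite{AMW,DDK}.

\begin{proposition}\label{basic}
Let $G$ have a perfect matching.
\begin{enumerate}
\item[(a)] The following are equivalent: $G$ is BvN; no $2$-matching has an odd cycle; no $2$-matching has exactly two cycles, both odd.
\item[(b)] If $G$ is BvN, then $(G,r)$ is integral if and only if every conformal cycle has jump at most $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) An even cycle of a $2$-matching can be replaced by twice one of its perfect matchings. So the first two conditions are equivalent by (F1).

Now let $H$ have cycles $B_1,\dots,B_q$, all odd, with $q>0$. Since $|V|$ is even, so is $q$. Let $N$ be the set of edges of value two, and let $M$ be a perfect matching. The maximal $M,N$-alternating paths that start on the cycles pair up the vertices of the cycles. As $B_1$ is odd, one such path joins $B_1$ to another cycle $B_j$. Then $B_1$, $B_j$ and this path together have a perfect matching. Using it twice gives a $2$-matching with $q-2$ cycles. We repeat this until $q=2$.

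(b) An extreme point of $Q^k(G,r)$ is either an extreme point of $Q(G)$, or the point where the hyperplane $r^{\top}x=k$ cuts the relative interior of an edge of $Q(G)$. Conversely, every point of the second kind is extreme, and it is fractional. An edge with ends $M,M'$ is cut in this way for some integer $k$ exactly when $|r(M)-r(M')|\ge2$. Now apply (F2).
\end{proof}

Thus the conditions of Theorem~\ref{structure} are necessary. To prove that they are sufficient, we take $G$ apart by deleting edges of a special kind.

\begin{definition}[Reducible Edge]
An edge $e=ab$ is \emph{reducible} if there is a nonnegative integer vector $K$ on the edges of $G-e$ that has degree $2$ at $a$ and $b$, and degree $1$ at every other vertex.
\end{definition}

Reducibility is a $b$-matching problem, so it can be tested in polynomial time~\cite{Schrijver}. Call a cycle \emph{short} if its jump is at most $1$, and \emph{long} if its jump is at least $3$.

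\begin{proposition}\label{key}
Let $G$ be a BvN graph in which no conformal cycle has jump $2$, and let $e=ab$ be reducible. Suppose that all conformal cycles of $G-e$ are short, and that some conformal cycle of $G$ through $e$ is short. Then all conformal cycles of $G$ are short.
\end{proposition}

We prove Proposition~\ref{key} in two claims, both under its hypotheses. The distinction between crossing and non-crossing chords in the first claim is familiar from Lov\'asz's work on ear decompositions~\cite{Lovasz}.

\begin{myclaim}\label{opposite}
All conformal cycles of $G-a-b$ are short.
\end{myclaim}
\begin{proof}
These cycles are conformal in $G$, so each is short or long. Suppose one is long. Fix a vector $K$ showing that $e$ is reducible. Among all pairs $N,N'$ of perfect matchings of $G-a-b$ whose symmetric difference is a single long cycle $C$, choose one that minimizes the size of
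\[
S=\operatorname{supp}(K)\cup N\cup N'.
\]
Let $N_0=N\cap N'$, and color the vertices of $C$ alternately black and white.

Every vertex outside $V(C)\cup\{a,b\}$ meets one edge of $K$ and one edge of $N_0$. Start at a vertex of $V(C)\cup\{a,b\}$ and follow edges of $K$ and $N_0$ alternately until this set is reached again. The result is a path of odd length, possibly closed at $a$ or $b$. We call it a \emph{link}, unless it is a single edge of $C$. Links are internally disjoint, and $N_0$ matches their inner vertices. To \emph{switch} a link is to use its $K$-edges in place of its $N_0$-edges, which also covers its ends.

No link joins $a$ to $b$, since switching it would show that $C$ is conformal in $G-e$. No link is closed, since it would be an odd cycle of the $2$-matching $K+N$. Hence two links join $a$ to $C$, and two join $b$ to $C$. We call the remaining links \emph{chords}. Each vertex of $C$ is either an end of exactly one link or is covered by an edge of $K$ lying on $C$. Therefore the ends of the links cut $C$ into arcs of odd length.

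We exclude three configurations.
\begin{enumerate}
\item \emph{A chord has ends of different colors.} Switch it, and match the rest of $C$ along $C$. This gives a perfect matching $N''\subseteq S$ of $G-a-b$. Each of $N\triangle N''$ and $N'\triangle N''$ is a single cycle, formed by the chord and one of the two paths of $C$ between its ends. Since $C$ is long, these two cycles are not both short. By symmetry assume that $N'\triangle N''$ is long. The edge of $N$ at an end of the chord belongs to none of $K,N',N''$. So the pair $N',N''$ has a smaller set $S$, a contradiction.
\item \emph{A black--black chord crosses a white--white chord.} Their ends cut $C$ into four odd paths. Switch both chords, and match the rest of $C$ along $C$ to obtain $N''\subseteq S$. Each of $N\triangle N''$ and $N'\triangle N''$ is a single cycle, formed by the chords and two opposite paths. We reach the same contradiction.
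\item \emph{A black--black chord and a white--white chord do not cross.} Each chord forms an odd cycle with the path of $C$ between its ends that avoids the other chord. The two remaining paths of $C$ have odd length, so their inner vertices can be matched along $C$. With $e$ and the unused edges of $N_0$, we obtain a $2$-matching of $G$ with odd cycles, contrary to Proposition~\ref{basic}.
\end{enumerate}
So we may assume that both ends of every chord are black.

Form a graph $J$ from $C$ and the links by replacing each arc and each link by one edge. Give this edge the value $r_{e_1}-r_{e_2}+\dots+r_{e_{2l+1}}$, where $e_1,\dots,e_{2l+1}$ is the path it replaces. All these paths are odd, and $N_0$ matches the vertices not on them. Hence each conformal cycle of $J$ gives a conformal cycle of $G-e$ with the same jump, and is short. For the same reason, no $2$-matching of $J$ has an odd cycle.

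The graph $J$ is simple. It consists of $a$, $b$, a cycle $\bar C$ with $m\ge2$ vertices of each color, and a set $\bar K$ of edges representing the links. Every white vertex is adjacent to $a$ or $b$, so $m\le4$. Let $\bar N,\bar N'$ be the two perfect matchings of $\bar C$. Then $\bar K+\bar N$ and $\bar K+\bar N'$ are $2$-matchings of $J$ with only even cycles. So
\[
\bar K+\bar N=M_1+M_2,\qquad \bar K+\bar N'=M_1'+M_2'
\]
for perfect matchings of $J$, which we number so that $M_i$ and $M_i'$ use the same edge at $a$.

We show that $M_i\triangle M_i'$ has at most one cycle. It avoids $a$ and a neighbor of $a$, so it has at most $2m\le8$ vertices. If it has two cycles, then $m=4$ and both have length $4$. But every $4$-cycle of $J-a$ then contains $b$. Indeed, a cycle of $J-a-b$ with no chord has length $8$, one with exactly one chord is odd, and one with two chords has length at least $6$. So two disjoint $4$-cycles cannot exist.

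It follows that the jump of $C$ is
\[
|r(\bar N)-r(\bar N')|\le|r(M_1)-r(M_1')|+|r(M_2)-r(M_2')|\le2,
\]
although $C$ is long.
\end{proof}

\begin{myclaim}
All conformal cycles of $G$ are short.
\end{myclaim}
\begin{proof}
Let $F_0$ and $F_1$ be the faces $x_e=0$ and $x_e=1$ of $Q(G)$. By hypothesis and Claim~\ref{opposite}, $r^{\top}x$ changes by at most $1$ along every edge of $F_0$ or $F_1$. Each remaining edge of $Q(G)$ joins some $M\in F_0$ to some $N\in F_1$. These edges correspond to the extreme points of the section $Q(G)\cap\{x_e=1/2\}$.

Suppose that $M_1N_1$ and $M_2N_2$ correspond to adjacent extreme points of the section. Then they are sides of a two-dimensional face of $Q(G)$. If this face is a triangle, its third side lies in $F_0$ or $F_1$, so the two jumps differ by at most $1$. Otherwise the face is a quadrilateral whose other two sides lie in $F_0$ and $F_1$. Then $M_2-M_1$ is a positive multiple of $N_2-N_1$. Both are $0,\pm1$ vectors, so they are equal, and so are the two jumps.

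The graph of the section is connected. One of its extreme points has jump at most $1$, and none has jump $2$. Hence all have jump at most $1$.
\end{proof}

This proves Proposition~\ref{key}. We next show that reducible edges exist.

\begin{proposition}\label{exists}
Let $G$ be a nonempty simple BvN graph with minimum degree at least $3$ and no reducible edge. Then some component of $G$ is $K_4$.
\end{proposition}
\begin{proof}
Say that an edge $ab$ \emph{splits} a conformal cycle $C$ if it is not on $C$ and its ends divide $C$ into two odd paths. Such an edge is reducible: let $K$ consist of the perfect matchings of the two paths and a perfect matching of $G-V(C)$. So no edge splits a conformal cycle.

A \emph{blossom} is a pair $(B,v)$, where $B$ is an odd cycle, $v\notin V(B)$ has a neighbor on $B$, and $G-V(B)-v$ has a perfect matching. To see that one exists, take a perfect matching $M$ and a longest path $u_1v_1\dots u_lv_l$ with all $u_iv_i\in M$. All neighbors of $v_l$ lie on the path. If they include $u_i$ and $u_j$ with $i<j<l$, then $v_lu_j$ splits the conformal cycle $u_i\dots v_lu_i$. So $v_l$ has a neighbor $v_i$, and the cycle $v_i\dots v_lv_i$ forms a blossom with $u_i$.

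From now on we consider only blossoms whose cycle is as short as possible. For these we have:
\begin{quote}
$(*)$ If $p,q$ are distinct neighbors of $v$ on $B$, then the even arc of $B$ between them has length $2$.
\end{quote}
Indeed, $v$ and the odd arc form an odd cycle. With the neighbor of $p$ on the even arc, this cycle is a blossom. It is shorter than $B$ unless the even arc has length $2$.

Suppose that $v$ has a neighbor outside $B$. Let $M$ be a perfect matching of $G-V(B)-v$. Take a longest path $P=v_0u_1v_1\dots u_lv_l$ in $G-V(B)$ with $v_0=v$ and all $u_iv_i\in M$. Then $l\ge1$, and all neighbors of $v_l$ lie on $P$ or $B$. If $p,q\in V(B)$ are neighbors of $v$ and $v_l$ respectively, let $C_{pq}$ be the cycle formed by $P$, the edges $vp$ and $v_lq$, and the even arc of $B$ from $p$ to $q$. This arc is trivial if $p=q$. The cycle $C_{pq}$ is conformal. We make three observations.
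\begin{enumerate}
\item The vertex $v_l$ has no neighbor $v_i$. Otherwise $B$ and $v_i\dots v_lv_i$ would be odd cycles of a $2$-matching.
\item It does not have two neighbors $u_i,u_j$ with $i<j<l$, by the splitting argument above.
\item It does not have both a neighbor $u_i$ with $i<l$ and a neighbor $q$ on $B$, since $v_lu_i$ would split $C_{pq}$.
\end{enumerate}
Hence $v_l$ has two neighbors $p',q'$ on $B$. Exchanging the edges along $P$ shows that $(B,v_l)$ is a blossom, and $v_l$ has the neighbor $u_l$ outside $B$. By repeating the construction from $v_l$, we may assume that $v$ also has two neighbors on $B$.

By $(*)$, the even arc between $p'$ and $q'$ has a single inner vertex $z$. Choose a neighbor $p\ne z$ of $v$ on $B$. It lies on the odd arc between $p'$ and $q'$ and divides it into an even part, possibly trivial, and an odd part. Say the even part ends at $p'$. Then $C_{pq'}$ contains the path $p'zq'v_l$, so $v_lp'$ splits it. This is a contradiction.

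Therefore all neighbors of $v$ lie on $B$. Three of them cut $B$ into three arcs. If two of the arcs are even, their union violates $(*)$. So all three are odd, and by $(*)$ each has length one. Thus $V(B)\cup\{v\}$ induces $K_4$, and the rest of $G$ has a perfect matching. Each triangle of this $K_4$ forms a shortest blossom with the fourth vertex. So none of the four vertices has another neighbor.
\end{proof}

\medskip\noindent\textbf{Algorithm 1} (Construction of $\mathcal L$). While the graph is nonempty, perform the first step that applies.
\begin{enumerate}
\item Delete an edge that lies in no perfect matching.
\item Delete a component that is a single edge or is $K_4$. In the second case, record its three $4$-cycles.
\item If a vertex $v$ meets exactly two edges $vp,vq$, with $p\ne q$, contract both.
\item Choose a reducible edge $e$, record one conformal cycle through $e$, and delete $e$.
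\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{structure}]
We first check that each step keeps the graph BvN. Steps 1, 2 and 4 replace $Q(G)$ by a copy of one of its nonempty faces. In Step 4, both $e$ and some other edge at one of its ends lie in perfect matchings, and the symmetric difference of two such matchings supplies the cycle. In Step 3, $p$ and $q$ are nonadjacent because Step 1 does not apply. The equations
\[
x_{vq}=x(\delta(p)\setminus\{vp\}),\qquad x_{vp}=x(\delta(q)\setminus\{vq\})
\]
give an isomorphism between the old and new polytopes that preserves integer points. It also preserves $r^{\top}x$, provided we add $r_{vq}$ to the remaining edges at $p$ and $r_{vp}$ to the remaining edges at $q$.

Next, some step always applies. Suppose Steps 1--3 do not. If $e,e'$ are parallel and $M$ is a perfect matching containing $e$, then $K=M-e+2e'$ shows that $e$ is reducible. Otherwise the graph is simple with minimum degree at least $3$, and Proposition~\ref{exists} gives a reducible edge.

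Each step removes an edge, so the algorithm runs in polynomial time. It records at most $|E|$ cycles. Each recorded cycle determines an edge of the original polytope, and hence a conformal cycle of the original graph with the same jump. These cycles form $\mathcal L$, which does not depend on $r$.

Finally, suppose that conditions 1 and 2 of the theorem hold. Then no graph met by the algorithm has a conformal cycle of jump $2$, and all recorded cycles are short. Go through the steps in reverse order, starting from the empty graph. The property that all conformal cycles are short is preserved at each step. This is clear for Steps 1--3, and it is Proposition~\ref{key} for Step 4. By Proposition~\ref{basic}(b), $(G,r)$ is integral.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

It remains to detect pairs of odd cycles and cycles of jump $2$. We may assume that $G$ is simple, since subdividing an edge twice is the inverse of Step 3. We use the following result, which extends Valiant's algorithm for integer permanents modulo powers of two.

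\begin{proposition}[Bj\"orklund and Husfeldt~\cite{BH}]\label{perm}
The permanent of an $n\times n$ matrix whose entries are polynomials in $\zz[t]$ of degree at most $D$ can be computed modulo $4$ in time polynomial in $n$ and $D$.
\end{proposition}

Introduce a variable $y_e$ for each edge, and write $y^H=\prod_e y_e^{H_e}$. Let $A$ be the symmetric matrix with $A_{uv}=y_{uv}$ for $uv\in E$ and zeros elsewhere. Let $c(H)$ be the number of cycles of $H$. For vertex-disjoint edges $e=ab$ and $f=cd$, define
\[
L_{ef}=\sum_H 2^{c(H)-2}\,y^H,
\]
where $H$ ranges over the $2$-matchings in which $e$ and $f$ lie on different cycles. For disjoint pairs of vertices $S$ and $T$, let $p(S,T)$ be the permanent of the matrix obtained from $A$ by setting $y_e=y_f=0$ and deleting the columns $S$ and the rows $T$. The next claim is the two-path identity of~\cite{BH}, applied to a matrix with zero diagonal. See~\cite{KT} for a related use of permanents in group-labeled graphs.

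\begin{myclaim}\label{identity}
$2L_{ef}=y_ey_f\,[\,p(ac,bd)+p(ad,bc)-p(ab,cd)\,]$.
\end{myclaim}
\begin{proof}
A term of $p(S,T)$ is a partition of $V$ into two directed paths from $S$ to $T$ and directed cycles. Forgetting the directions leaves two paths, some doubled edges and some cycles. Each of these cycles has two orientations. The pairing $ab|cd$ of the ends of the paths occurs in the first two permanents. The pairing $ad|bc$ occurs in the first and third, and $ac|bd$ occurs in the second and third. So only $ab|cd$ survives, with a factor $2$. Adding $e$ and $f$ closes its two paths into two further cycles.
\end{proof}

For $e\in E$ define
\[
W_e=\sum_f L_{ef},\qquad V_e=\Big[\sum_f r_fL_{ef}\Big]_{\mathrm{even}},\qquad U_e=\sum_{(M,M')}y^{M+M'}.
\]
Here $f$ ranges over the edges disjoint from $e$, and the brackets keep only the monomials $y^H$ with $r^{\top}H$ even. The last sum is over ordered pairs of perfect matchings with $e\in M\setminus M'$ and $r(M)-r(M')\equiv2\pmod 4$.

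\begin{myclaim}\label{tests}
Let $|V|$ be even.
\begin{enumerate}
\item[(a)] $W_e\not\equiv0\pmod2$ if and only if some $2$-matching has exactly two cycles, both odd, one of which contains $e$.
\item[(b)] If $G$ is BvN, then $U_e+V_e\not\equiv0\pmod2$ if and only if some conformal cycle through $e$ has jump congruent to $2$ modulo $4$.
\end{enumerate}
\end{myclaim}
\begin{proof}
Every monomial of these polynomials comes from a $2$-matching $H$ with cycles $C_0,C_1,\dots,C_q$, where $e\in C_0$. Its coefficient in $L_{ef}$ is odd exactly when $q=1$ and $f\in C_1$.

(a) The coefficient of $y^H$ in $W_e$ is therefore odd exactly when $q=1$ and $C_1$ is odd. In this case $C_0$ is odd too, because $|V|$ is even.

(b) Now all cycles of $H$ are even. If $r^{\top}H$ is odd, then $y^H$ occurs in neither $U_e$ nor $V_e$. So assume that $r^{\top}H$ is even, and let $j_i$ be the jump of $C_i$. Since $j_1\equiv\sum_{f\in C_1}r_f\pmod2$, the coefficient in $V_e$ is odd exactly when $q=1$ and $j_1$ is odd.

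There are $2^q$ decompositions $H=M+M'$ with $e\in M$, and $r(M)-r(M')$ is even in each. Exchanging $M$ and $M'$ on $C_i$ changes this difference by $\pm2j_i$. If some $j_i$ with $i\ge1$ is odd, then $U_e$ counts exactly $2^{q-1}$ of the decompositions. Otherwise it counts none or all $2^q$. So for $q\ge1$ the coefficients in $U_e$ and $V_e$ have the same parity. For $q=0$, the coefficient in $V_e$ is $0$, while the coefficient in $U_e$ is $1$ if $j_0\equiv2\pmod4$ and $0$ otherwise.
\end{proof}

\begin{myclaim}\label{evaluate}
Both conditions of Claim~\ref{tests} can be tested in randomized polynomial time. A zero polynomial is never reported to be nonzero.
\end{myclaim}
\begin{proof}
For each edge $g$, let $\rho_g\in\{0,1,2,3\}$ be the residue of $r_g$ modulo $4$. Choose $w_g\in\{1,\dots,6|E|\}$ uniformly and independently, and substitute
\[
y_g=t^{4w_g+\rho_g}.
\]
The exponent of $t$ in $y^H$ is then congruent to $r^{\top}H$ modulo $4$.

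By Claim~\ref{identity} and Proposition~\ref{perm}, we can compute the image of $2L_{ef}$ modulo $4$. This gives the images of $L_{ef}$, $W_e$ and $V_e$ modulo $2$. Next,
\[
\operatorname{per}A=\sum_H2^{c(H)}y^H\equiv\sum_My^{2M}\pmod2,
\]
where $H$ ranges over all $2$-matchings and $M$ over all perfect matchings. We apply this to $G$ and $G-e$ and halve the exponents. This gives, modulo $2$, the images of $Z=\sum_{M\ni e}y^M$ and $Z'=\sum_{M\not\ni e}y^M$. Let $Z_i$ and $Z_i'$ be their parts with exponents congruent to $i$ modulo $4$. Then the image of $U_e$ is $\sum_{i=0}^3Z_iZ'_{i+2}$.

It remains to show that a nonzero polynomial modulo $2$ is likely to stay nonzero. We use the isolation argument of~\cite{MVV}. Fix an edge $g$ and all weights except $w_g$. For $i\in\{0,1,2\}$, the least exponent among the monomials of degree $i$ in $y_g$, if there are any, is an affine function of $w_g$ with slope $4i$. Two of these functions agree for at most three values of $w_g$. If two distinct monomials both attain the overall least exponent, then such an agreement occurs for some $g$. This has probability at most $|E|\cdot3/(6|E|)=1/2$. Otherwise the term of least exponent survives. Independent repetitions make the error probability exponentially small.
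\end{proof}

\medskip\noindent\textbf{Algorithm 2} (Recognition of integral pairs).
\begin{enumerate}
\item If $G$ has no perfect matching, accept if $Q(G)$ is empty and reject otherwise.
\item Reject if $W_e\not\equiv0\pmod2$ for some edge $e$.
\item Run Algorithm 1, and reject if a cycle in $\mathcal L$ has jump at least $2$.
\item Reject if $U_e+V_e\not\equiv0\pmod2$ for some edge $e$. Otherwise accept.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that all randomized tests answer correctly. For $k\ge\sum_e|r_e|$ we have $Q^k(G,r)=Q(G)$, so an integral pair has an integral $Q(G)$. Thus Step 1 is correct. By Proposition~\ref{basic}(a) and Claim~\ref{tests}(a), Step 2 rejects exactly the remaining graphs that are not BvN. A rejection in Step 3 or 4 means that some conformal cycle has jump at least $2$, so it is correct by Proposition~\ref{basic}(b). If Step 4 accepts, then both conditions of Theorem~\ref{structure} hold, and the pair is integral.

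We now produce the extreme point. In Step 1, any extreme point of $Q(G)$ will do. In Steps 2 and 4, we go through the edges and delete each one whose deletion keeps the polynomial nonzero. What remains is the support of a $2$-matching $H$ of the kind that was detected. In Step 2 we return $H/2$, which is extreme by (F1), together with a large $k$. In Steps 3 and 4 we obtain adjacent perfect matchings $M,M'$ with $r(M')\ge r(M)+2$. We return $k=r(M)+1$ and the point of the segment $MM'$ with $r^{\top}x=k$.

Only polynomially many tests are made. By Claim~\ref{evaluate}, we can arrange that all of them are correct with probability at least $1/2$. Before returning a point, we verify that it is a fractional extreme point. If the verification or any earlier construction fails, we accept. Hence an integral pair is always accepted.
\end{proof}

\section*{Appendix A}

Consider TPMC with one supplier of capacity $s$ and markets with demands $d_j$. A solution accepts a set of markets whose total demand is at most $s$, and this set determines the shipments. So the integer hull is affinely isomorphic to a knapsack polytope. By~\cite{DDK}, a bound on the number of rejected markets preserves integrality when all $d_j\le2$, and may fail to do so otherwise.

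\begin{proposition}
It is coNP-hard to decide whether the integer hull of a TPMC instance with one supplier stays integral under every integer bound on the number of rejected markets.
\end{proposition}
\begin{proof}
Let $a_1,\dots,a_n$, $h\le n$ and $T\le\sum_ja_j$ be positive integers. It is NP-complete to decide whether some $h$ of the $a_j$ sum to $T$~\cite{GJ}. Put $L=1+\sum_ja_j$. Create $n$ large markets with demands $3(L+a_j)$ and three markets with demand $1$, and let $s=3(hL+T)$. Every set with fewer than $h$ large markets is feasible, and no set with more than $h$ is feasible. As in Proposition~\ref{basic}(b), integrality is preserved for all bounds if and only if adjacent solutions differ in size by at most one.

Suppose that no $h$ of the numbers sum to $T$. Then every feasible set of large markets leaves at least three units of capacity unused. So the polytope is the product of a cube and the polytope of the large markets. Let $X,Y$ be feasible sets of large markets with $|Y|\ge|X|+2$, and take $j\in Y\setminus X$. The sets $X\cup\{j\}$ and $Y\setminus\{j\}$ are feasible and have the same midpoint as $X$ and $Y$. So $X$ and $Y$ are not adjacent, and integrality is preserved.

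Suppose instead that $|Y|=h$ and $\sum_{j\in Y}a_j=T$. Fix $j\in Y$. Consider the face on which $Y\setminus\{j\}$ is accepted and the large markets outside $Y$ are rejected. It is a pyramid whose base is the cube of the three unit markets and whose apex accepts $j$ and no unit market. The apex is adjacent to the base vertex that accepts all three unit markets. Their sizes differ by two, so integrality is not preserved.
\end{proof}

\end{document}
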